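# An all-or-nothing law for learning signals with classically adaptive sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential quantum advantages for learning classical signals have been found one resource and one task at a time. We determine exactly when such an advantage exists between two sensing architectures that may act coherently within a time window but pass only classical information between windows. Either the first architecture never lowers the minimax mean-squared error, for any bounded property of any finite-alphabet signal, or there are signals of length $m$ on which one of its shots replaces $e^{\Omega(m)}$ shots of the second. Two conditions on a single window decide which case holds. We apply the criterion to an oscillator with any fixed nonzero loss and any temperature. There, a noisy memory qubit with otherwise ideal controls has an exponential advantage over all memoryless sensors of unlimited energy if and only if its noise does not break entanglement. We also obtain exponential advantages from a parity readout of arbitrarily low visibility and from each additional layer of a lossless echo circuit. The separating signals are engineered, and the exponents can be very small.

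## I. Introduction

Quantum resources can exponentially reduce the cost of learning a classical signal. Kannan *et al.* [1] arranged sensors in a hierarchy, adding in turn squeezing, a control qubit, a memory qubit and circuit depth, and exhibited a separation at each level. Other separations come from entangled idlers [2–4] and from squeezing in continuous time [5]. Each rests on its own task and its own lower bound.

These comparisons are sensitive to their assumptions. Polloreno and Smith [6] showed that the control-qubit separation of Ref. [1] disappears when a Gaussian sensor may concentrate the same average energy in a few trials. The memory separation of Ref. [1] caps the competitor's energy and uses a qubit that stays coherent for the whole signal. Ref. [1] itself asks when a qubit can outperform a highly squeezed sensor, and whether advantages can be found and certified automatically. Its *accessible feature information* (AFI) determines the cost of a given local test. This leaves a prior question: given two devices, is there any task on which one is exponentially better?

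In this paper we answer that question for every pair of architectures whose memory between time windows is classical. An exponential advantage exists exactly when two single-window conditions hold. If either fails, the enhanced architecture does not save a single shot, as measured by minimax mean-squared error on finite-alphabet signals. Hence any saving on any such task implies an exponential saving on another.

For two fixed measurements, the criterion reduces to the Csiszár–Körner theorem on wiretap channels [7]. Sensors can choose their measurements, and this changes the answer. Adding an experiment can give an exponential advantage even when it increases the single-window AFI of no feature. This effect lets us find the exact noise threshold for a memory qubit.

## II. A criterion for exponential advantage

The value of the signal in one window is a *letter* $x$. An *experiment* is a response kernel $K(y|x)$, and an *architecture* is a set of experiments. A protocol applies one experiment to each letter, choosing it from all earlier outcomes. One *shot* is one trajectory of $m$ letters. Appendix B gives the formal definitions.

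A *feature* is a real function $h$ together with a finitely supported law $P$. Its AFI [1] is

$$\mathsf A_K(h;P)=\operatorname{Var}\,\mathbb E[h(X)\mid Y],\qquad X\sim P,\quad Y\sim K(\cdot|X).$$

We compare an enhanced architecture $\mathcal Q$ with a conventional one $\mathcal C$. Neither need contain the other. The two conditions are as follows.

**(S) Simulation gap.** On some finite set of letters, some experiment of $\mathcal Q$ is not a limit of randomized, classically postprocessed experiments of $\mathcal C$.

**(F) Feature gap.** For some finite list of features $(h_i,P_i)$,

$$\sum_{i=1}^g\ \sup_{K\in\mathcal Q}\mathsf A_K(h_i;P_i)\;>\;\sup_{L\in\mathcal C}\ \sum_{i=1}^g\mathsf A_L(h_i;P_i).\tag{1}$$

In (F), $\mathcal Q$ may tailor its experiment to each feature, while $\mathcal C$ must use one experiment for all of them. An uncertainty relation can therefore give (F) even when $\mathcal Q=\mathcal C$.

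> **Theorem 1 (All-or-nothing law).** Let $\mathcal Q$ and $\mathcal C$ be any two architectures, with classical memory between letters.
>
> (a) Suppose (S) and (F) both hold. Then there are a finite alphabet, a constant $c>0$ and, for every large $m$, two laws on trajectories of length $m$ with the following properties. A $\mathcal Q$-protocol identifies the law from one shot with error at most $e^{-cm}$. The two transcript distributions of any $N$-shot $\mathcal C$-protocol are within total variation distance $Ne^{-cm}$. Sampling the signals and processing the $\mathcal Q$-protocol's data take time $\operatorname{poly}(m)$.
>
> (b) Suppose (S) or (F) fails. Then for every bounded real property of every family of finite-alphabet signals, and every number of shots, the minimax mean-squared error of $\mathcal C$ is at most that of $\mathcal Q$.

We call case (a) an *exponential advantage*. For finite lists of rational kernels on a finite alphabet, its existence is decidable (Corollary C.3).

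We first apply the criterion to a *lossy sensor*: an oscillator that in each time bin is mixed with a thermal bath and displaced by the signal. The transmissivity $\eta\in(0,1)$ and the bath occupation $\bar n\ge0$ are arbitrary constants, the same for both competitors. Apart from the noise named in each theorem, controls are ideal.

> **Theorem 2 (Exact threshold for one memory qubit).** Give the lossy sensor a qubit that undergoes a channel $\Lambda$ between consecutive bins. If $\Lambda$ is not entanglement breaking, then three experiments of fixed finite energy have an exponential advantage over all memoryless sensors, with unlimited energy, ancillas and non-Gaussian control in each bin. The qubit is never stored beyond the next bin. If $\Lambda$ is entanglement breaking, the qubit gives no advantage.

For example, the advantage survives when the stored qubit is replaced by the maximally mixed state with any probability below $2/3$. The competitor has no energy limit, so the strategy of Ref. [6] cannot remove this separation, nor the next one.

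> **Theorem 3 (One noisy control qubit).** For the lossy sensor and any $\lambda\in(0,1]$, finite two-mode squeezing with a photon-parity readout of visibility $\lambda$ has an exponential advantage over all adaptive Gaussian protocols. The Gaussian protocols may use unlimited energy and Gaussian quantum memory.

Our last application is to lossless *echo circuits*. Each layer rotates a qubit by an angle linear in the displacement, and the qubit is measured once per letter.

> **Theorem 4 (One more layer).** For every $d\ge1$, echo circuits of depth $d+1$ have an exponential advantage over echo circuits of depth $d$ and unlimited energy.

In all three applications the hardware is fixed, and only the signal length $m$ grows.

## III. Methods

### A. Ruling out an advantage

If (S) fails, $\mathcal C$ imitates $\mathcal Q$ letter by letter. If (F) fails, one randomized experiment of $\mathcal C$ matches the AFI of all of $\mathcal Q$ on all features at once, to any desired accuracy. We substitute it for the adaptive choices of $\mathcal Q$, starting from the last letter, and show that the estimation error does not grow.

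### B. Constructing an advantage

Condition (S) supplies a guessing game that $\mathcal Q$ plays better than $\mathcal C$. This alone is insufficient, because a worse guesser may still hold more information. We use (F) to make both sensors commit to their guesses.

After the game, the signal contains blocks of random letters that we call *locks*. Each possible answer has a key, and obtaining that key requires measuring the locks appropriately as they pass. The enhanced sensor can prepare for any one answer. The conventional sensor can prepare for at most $g-1$, however many answers there are. The signal then announces a bit encrypted with the key of a well-scoring answer.

A sensor learns this bit only if it prepared for that answer. Repeating the game makes $\mathcal Q$'s chance far larger than $\mathcal C$'s. An error-correcting code and a hash then turn the gap into an exponential one.

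## IV. Discussion

Theorem 1 reduces the existence of an exponential advantage to a calculation on one window. For the memory qubit, that calculation is an entanglement witness and the uncertainty principle.

The theorem also limits what such an advantage tells us. An arbitrarily small improvement on one task produces an exponential separation on another, so a separation alone does not measure the practical value of a device. Our signals resemble coded transmissions, and we make no claim about naturally occurring signals or about the size of $c$. For a prescribed task, the AFI of that task remains the relevant quantity.

# Appendices

**Roadmap.** Appendix A discusses earlier work and Appendix B fixes the model. Appendices C and D prove parts (b) and (a) of Theorem 1, using only classical probability. Appendix E works through an example and proves Theorems 2–4. Appendix F lists open problems. The central construction is Lemma D.3.

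## Appendix A: Overview and related works

### 1. Quantum learning and sensing

Quantum signal learning was formulated in Ref. [3], and we take the AFI and the sensing hierarchy from Ref. [1]. Mele *et al.* [5] separate Gaussian protocols in continuous time, using squeezing that grows with the pattern length. Park and Oh [4] separate idler-assisted sensing from idler-free sensing of unlimited energy, for stationary signals and a lossless interface. Their tasks are more natural than ours, and our results do not imply theirs.

Sabapathy and Winter [8] hid data from Gaussian measurements, a precedent for Theorem 3. Goldar *et al.* [9] identified measurement incompatibility as the source of an exponential advantage of adaptive over nonadaptive learning. Convex resource theories show that every non-free measurement helps in some discrimination task [10]. In particular, every memory that does not break entanglement wins some game with trusted quantum inputs [11]. We use that witness argument to verify (S) in Theorem 2.

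### 2. Comparison of experiments and cryptography

Condition (S) is the failure of Blackwell domination [12]. For single experiments, (F) is the failure of the "less noisy" order [13], in its $\chi^2$ form [14]. Csiszár and Körner [7] showed that secret communication is possible exactly when the eavesdropper is not less noisy than the receiver. The case of one experiment on each side is therefore essentially known. Lemma C.2 adapts the standard tensorization of this order.

Our locks combine one-way key agreement [15], leftover hashing [16], and the idea of a one-time memory [17]. Ishai, Korb, Lou and Sahai [18] moved the wiretap threshold from the less noisy order to Blackwell's order, using obfuscation against a computationally bounded adversary. Here the need to choose a measurement has a similar effect, with no computational assumption.

To our knowledge, the new contributions are the necessary and sufficient condition for arbitrary adaptive architectures, and the conversion of a simulation gap into an exponential separation.

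## Appendix B: Preliminaries and definitions

**Definition B.1 (Architectures and protocols).** Let $\mathcal X$ be a set of letters. An experiment is a kernel $K(y|x)$ on $\mathcal X$ with finitely many outcomes. An architecture is a nonempty set of experiments. A $\mathcal C$-protocol meets the letters in order and applies one experiment of $\mathcal C$ to each. Its choice may depend on earlier outcomes and on an independent, finitely valued random seed. The transcript consists of the seed and the outcomes.

**Definition B.2 (Tasks and risk).** A task consists of a finite alphabet $\Sigma\subset\mathcal X$, a family of laws $P_\theta$ on $\Sigma^m$, and a property $\Psi(\theta)\in[-1,1]$. An $N$-shot protocol acts on $N$ independent trajectories in succession. The minimax risk is

$$R_{\mathcal C}(N)=\inf\ \sup_\theta\ \mathbb E_\theta\big(\widehat\Psi-\Psi(\theta)\big)^2,$$

where the infimum is over $\mathcal C$-protocols and estimators with values in $[-1,1]$.

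In Theorem 1(a), label the two laws by $\Psi=\pm1$. Then $R_{\mathcal Q}(1)\le4e^{-cm}$ and $R_{\mathcal C}(N)\ge1-Ne^{-cm}$, so the conclusions of (a) and (b) exclude each other.

We use three standard facts about total variation (TV) distance.

1. By convexity, it suffices to bound the TV distance for deterministic protocols.
2. Suppose a signal consists of segments that are independent under each hypothesis, and every protocol has TV distance at most $\epsilon$ on each segment. Then every protocol has TV distance at most $k\epsilon$ on $k$ segments. This is the hybrid bound.
3. Our lower bounds extend to continuous outcomes. On a finite alphabet, bin the outcomes finely by their posterior under a uniform prior. Resampling within the bin reproduces the original kernel to any accuracy.

**Lemma B.3 (Product posteriors).** Run a protocol on independent uniform letters from $\Sigma$, with transcript $Z$ and experiments $L_t$. Given $Z$, the letters are independent, with laws $\pi_t(x)\propto L_t(Z_t|x)$. Given the transcript before time $t$, the law $\pi_t$ is distributed as the posterior that $L_t$ produces from a uniform letter.

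*Proof.* The transcript determines every $L_t$, so the likelihood $\prod_tL_t(z_t|x_t)$ factorizes over letters. Moreover, $X_t$ is independent of the earlier transcript. ∎

For a finite answer set $J$ and a payoff $u:\Sigma\times J\to[0,1]$, the best expected payoff on a uniform letter is

$$v_K(u)=\frac1{|\Sigma|}\sum_y\max_{j\in J}\sum_{x\in\Sigma}K(y|x)\,u(x,j).$$

**Lemma B.4 (Blackwell's game).** If (S) holds, there are $\Sigma$, $u$ and $K_0\in\mathcal Q$ with $v_{K_0}(u)>\sup_{L\in\mathcal C}v_L(u)$.

*Proof.* Let $K_0$ and $\Sigma$ witness (S), and let $J$ be the outcome set of $K_0$. The matrix $K_0$ lies outside the closed convex hull of the kernels obtained by mapping the outcomes of some $L\in\mathcal C$ into $J$. Some linear functional $\sum_{x,j}u(x,j)K(j|x)$ is therefore larger at $K_0$ than its supremum over that hull. Rows sum to one, so we may shift and rescale $u$ into $[0,1]$. ∎

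## Appendix C: Absence of advantage when a condition fails

Fix a task and a number of shots $N$, and put $n=Nm$. The next two lemmas prove Theorem 1(b).

**Lemma C.1.** If (S) fails, then $R_{\mathcal C}(N)\le R_{\mathcal Q}(N)$.

*Proof.* A $\mathcal Q$-protocol uses finitely many experiments. Replace each by a simulation from $\mathcal C$ that is accurate to $\epsilon$ in TV distance on $\Sigma$. The risk changes by at most $4n\epsilon$. Let $\epsilon\to0$. ∎

**Lemma C.2.** If (F) fails, then $R_{\mathcal C}(N)\le R_{\mathcal Q}(N)$.

*Proof.* **Step 1: one experiment dominates $\mathcal Q$.** For $h:\Sigma\to[-1,1]$ define

$$e_K(h;P)=\operatorname{Var}_Ph-\mathsf A_K(h;P)=\min_{|f|\le1}\sum_{x,y}P(x)K(y|x)\big(h(x)-f(y)\big)^2.$$

For every $K$, this is $4$-Lipschitz in the metric $\|h-h'\|_\infty+\|P-P'\|_1$. Take a finite $\epsilon$-net $(h_i,P_i)_{i\le g}$ in this metric, and set

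$$D_i(L)=\mathsf A_L(h_i;P_i)-\sup_{K\in\mathcal Q}\mathsf A_K(h_i;P_i).$$

For any probability vector $\lambda$, the failure of (1) for the features $(\sqrt{\lambda_i}\,h_i,P_i)$ gives $\sup_{L\in\mathcal C}\lambda\cdot D(L)\ge0$.

It follows that the convex hull of the vectors $D(L)$ meets the open orthant $(-\epsilon,\infty)^g$. Otherwise a separating hyperplane would give a probability vector with $\lambda\cdot D(L)\le-\epsilon$ for all $L$. Let $L^*$ be the corresponding finite mixture of experiments, with the random choice included in the outcome. Its AFI is the average of the AFIs of its components. The Lipschitz bound now gives

$$e_{L^*}(h;P)\le e_K(h;P)+9\epsilon\qquad\text{for all }K\in\mathcal Q,\ |h|\le1,\ P\text{ on }\Sigma.\tag{2}$$

**Step 2: substitution.** Fix a $\mathcal Q$-protocol and a finitely supported prior on $\theta$, and put $W=\Psi(\theta)$. Let $Y_0$ be the seed and $Y_1,\dots,Y_n$ the outcomes. On the same letters, draw conditionally independent outcomes $Z_t\sim L^*(\cdot|X_t)$. Write $\operatorname{mmse}(\cdot)$ for the least mean-squared error in predicting $W$ from the listed variables.

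Set $S_t=(Y_{<t},Z_{>t})$. This determines the experiment $K_t$ used at time $t$. Given $(S_t,X_t)$, the outcome $Y_t$ has law $K_t(\cdot|X_t)$ and is independent of $W$. Let $P$ be the law of $X_t$ given $S_t$, and let $h(x)=\mathbb E[W\mid S_t,X_t=x]$. Orthogonality of conditional expectations gives

$$\operatorname{mmse}(S_t,Y_t)=\operatorname{mmse}(S_t,X_t)+\mathbb E\,e_{K_t}(h;P).$$

The same identity holds with $Z_t$ and $L^*$. By (2),

$$\operatorname{mmse}(S_t,Z_t)\le\operatorname{mmse}(S_t,Y_t)+9\epsilon.$$

The tuples $(S_t,Y_t)$ and $(S_{t+1},Z_{t+1})$ contain the same variables, so these inequalities telescope. The seed is independent of $(W,Z_1,\dots,Z_n)$, and we obtain

$$\operatorname{mmse}(Z_1,\dots,Z_n)\le\operatorname{mmse}(Y_0,\dots,Y_n)+9n\epsilon.$$

**Step 3: minimax.** The experiment $L^*$ does not depend on the prior. Repeating it therefore has Bayes risk at most $R_{\mathcal Q}(N)+9n\epsilon$ for every finitely supported prior. Its estimators form a compact convex set, and the risk is continuous and convex in the estimator and affine in the prior. By the minimax theorem, one estimator achieves this bound for all $\theta$. Let $\epsilon\to0$. ∎

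**Corollary C.3 (Decidability).** For finite architectures with rational kernels on a finite set of letters, it is decidable which case of Theorem 1 holds.

*Proof.* Failure of (S) is membership of each $K\in\mathcal Q$ in an explicit polytope. By (2) and compactness, failure of (F) implies that some probability vector $\lambda$ on $\mathcal C$ satisfies

$$\mathsf A_K(h;P)\le\sum_L\lambda_L\mathsf A_L(h;P)\qquad\text{for all }K\in\mathcal Q,\ h,\ P.$$

Conversely, such a $\lambda$ rules out (1). Its existence is a first-order sentence over the reals, which is decidable by Tarski's theorem. ∎

## Appendix D: Exponential advantage when both conditions hold

Take $\Sigma$, $J$, $u$ and $K_0$ from Lemma B.4. Enlarge $\Sigma$ to contain the supports of the $P_i$ in (1), extending $u$ by zero. This multiplies all game values by the same factor, so

$$v_{\mathcal Q}:=v_{K_0}(u)\;>\;v_{\mathcal C}:=\sup_{L\in\mathcal C}v_L(u).$$

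In particular $|J|\ge2$, and $K_0$ has two different rows on $\Sigma$.

Center each $h_i$ under $P_i$, set it to zero outside the support of $P_i$, and rescale all of them by one factor so that $|h_i|\le1$. Choose $K_1,\dots,K_g\in\mathcal Q$ with

$$\sum_i\mathsf A_{K_i}(h_i;P_i)>\sup_{L\in\mathcal C}\sum_i\mathsf A_L(h_i;P_i).\tag{3}$$

### 1. From a feature gap to an entropy gap

Fix $\kappa\in(0,1/2]$. An *$i$-tag* of a letter $x$ is a random pair $(V,U)$. The bit $V$ equals $1$ with probability $P_i(x)$, and $U\in\{\pm1\}$ has conditional mean $\kappa Vh_i(x)$.

Let $H_i(\pi)=H(U|V)$, in nats, when the letter has law $\pi$. For an experiment $L$ on a uniform letter, let $H_i(L)=H(U|V,Y)$. This is the mean of $H_i(\pi)$ over the posterior $\pi$ produced by $L$.

**Lemma D.1.** Put $a_i=H_i(K_i)$. For small enough $\kappa$ there is $\delta>0$ such that

$$\sum_iH_i(L)\ge\sum_i(a_i+5\delta)\qquad\text{for all }L\in\mathcal C.$$

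*Proof.* We have $\Pr(V=1)=1/|\Sigma|$. Given $V=1$, the letter has law $P_i$, and the mean of $U$ given $Y$ is $\kappa\,\mathbb E_{P_i}[h_i|Y]$. Given $V=0$, the sign $U$ is uniform. A sign with mean $\mu$ has entropy within $\mu^4$ of $\ln2-\mu^2/2$. Every experiment $L$ therefore satisfies

$$\Big|H_i(L)-\ln2+\frac{\kappa^2}{2|\Sigma|}\mathsf A_L(h_i;P_i)\Big|\le\kappa^4.$$

The claim follows from (3). ∎

### 2. Locks

A *lock* is a block of $n$ independent uniform letters. For each $i\le g$, the signal source privately generates a hint and a key.

- It draws independent $i$-tags $(V^n,U^n)$ of the letters, and regards $U^n$ as an element of $\mathbb F_2^n$.
- It draws uniformly random affine maps $F:\mathbb F_2^n\to\mathbb F_2^{\ell_i}$ and $F':\mathbb F_2^n\to\mathbb F_2$, where $\ell_i=\lceil n(a_i+2\delta)/\ln2\rceil$.
- The *hint* is $M_i=(V^n,F,F',F(U^n))$, and the *key* is $S_i=F'(U^n)$.

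For a transcript $Z$, define the bias of key $i$ by

$$b_i(Z)=\mathbb E\Big[\,\big|\mathbb E[(-1)^{S_i}\mid M_i,Z]\big|\ \Big|\ Z\Big].$$

**Lemma D.2 (One key stays hidden).** For every $\epsilon>0$, the following hold for all large $n$.

(i) A sensor that applies $K_i$ throughout the lock recovers $S_i$ from $M_i$ with error probability at most $\epsilon$.

(ii) Let $Z$ be the transcript of any $\mathcal C$-protocol on a sequence of independent uniform letters containing the lock. Then $\min_ib_i(Z)\le\epsilon$ with probability at least $1-\epsilon$.

*Proof.* (i) List the strings $u^n$ with $\Pr(u^n|V^n,Y^n)\ge e^{-n(a_i+\delta)}$. The list has at most $e^{n(a_i+\delta)}$ members. By the law of large numbers, it contains $U^n$ with probability tending to one. Another member has the same image under $F$ with probability at most $e^{n(a_i+\delta)}2^{-\ell_i}\le e^{-n\delta}$. Outside these two failure events, the sensor recovers $U^n$ and hence $S_i$.

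(ii) Let $\pi_t$ be the posteriors of the lock's letters. The variables $\sum_iH_i(\pi_t)$ lie in $[0,g\ln2]$. By Lemmas B.3 and D.1, each has conditional mean at least $\sum_i(a_i+5\delta)$ given the past. Azuma's inequality gives

$$\sum_t\sum_iH_i(\pi_t)\ge n\sum_i(a_i+4\delta)$$

except with probability $o(1)$, uniformly over protocols. Fix a transcript $z$ for which this holds. Some index $i$ then has $\sum_tH_i(\pi_t)\ge n(a_i+4\delta)$.

Given $z$, the $i$-tags are independent. The variables $-\ln\Pr(U_t|V_t,z)$ lie in $[0,\ln4]$ and have means $H_i(\pi_t)$. By Hoeffding's inequality,

$$\Pr(U^n|V^n,z)\le e^{-n(a_i+3\delta)}\tag{4}$$

except with conditional probability $o(1)$, uniformly in $z$. Discarding the tags that violate (4) changes the bias by at most their probability.

Fix $V^n$, and let $p(u)$ be the remaining subnormalized law of $U^n$. The random signs $(-1)^{F'(u)}$ are orthonormal and independent of $F$. Cauchy–Schwarz gives

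$$\mathbb E_{F,F'}\sum_{y\in\mathbb F_2^{\ell_i}}\Big|\sum_{u:F(u)=y}p(u)(-1)^{F'(u)}\Big|\le\Big(2^{\ell_i}\sum_up(u)^2\Big)^{1/2}\le\sqrt2\,e^{-n\delta/2}.$$

Hence $b_i(z)=o(1)$, uniformly over protocols and such transcripts. ∎

### 3. Committing to a guess

> **Lemma D.3 (A hidden bit).** For every $\gamma\in(0,1)$ there are two laws on $\Sigma^{m_0}$, for some $m_0$, indexed by a bit $s$, with the following properties. A $\mathcal Q$-protocol recovers $s$ with error at most $\gamma$ under each law. Every $\mathcal C$-protocol has TV distance at most $\gamma$ between them.

*Proof.* Fix an integer $r$ with $|J|^r\ge g$ and a number $\epsilon>0$, both to be chosen later. For $\mathbf x\in\Sigma^r$ and $\mathbf j\in J^r$, put $w(\mathbf x,\mathbf j)=\prod_tu(x_t,j_t)$. Let $\nu=\binom{|J|^r}{g}$.

**The signal.** One *round* has three parts.

1. *Game.* Emit $r$ independent uniform letters $\mathbf X$.
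2. *Locks.* For each $g$-element subset $T\subset J^r$, emit an independent lock satisfying Lemma D.2. Label its $g$ hints and keys by the elements of $T$, as $M_{T,\mathbf j}$ and $S_{T,\mathbf j}$.
3. *Announcement.* Draw $\mathbf j$ uniformly from $J^r$. With probability $1-w(\mathbf X,\mathbf j)$, announce a blank. Otherwise announce
$$\mathbf j,\qquad(M_{T,\mathbf j})_{T\ni\mathbf j},\qquad s\oplus\bigoplus_{T\ni\mathbf j}S_{T,\mathbf j}.$$

The announcement takes finitely many values. We write it into the signal with a fixed-length repetition code, using two letters on which $K_0$ differs. The code is long enough for $K_0$ to read it with error at most $\epsilon$.

**The enhanced sensor.** It applies $K_0$ to the game letters and forms the optimal guess $\hat{\mathbf j}$. In each lock with $T\ni\hat{\mathbf j}$, it applies the experiment $K_i$ belonging to the key labeled $\hat{\mathbf j}$. It then reads the announcement. The announcement names $\hat{\mathbf j}$ with probability

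$$p=(v_{\mathcal Q}/|J|)^r.$$

In that case the sensor recovers $s$, unless it misreads the announcement or a key. These errors have total probability at most $(\nu+1)\epsilon$.

**The conventional sensor.** Let $Z$ be its transcript on parts 1 and 2, whose law does not depend on $s$. Give it the announcement exactly, from which it can simulate its observations of part 3. Put $\bar w_{\mathbf j}(Z)=\mathbb E[w(\mathbf X,\mathbf j)|Z]$.

Given $Z$, the game letters and the individual locks are independent, by Lemma B.3. Biases multiply under a sum of independent bits. The TV distance between $s=0$ and $s=1$ is therefore

$$\Delta=\frac1{|J|^r}\,\mathbb E\sum_{\mathbf j}\bar w_{\mathbf j}(Z)\prod_{T\ni\mathbf j}b_{T,\mathbf j}(Z).$$

Except with probability $\nu\epsilon$, every lock has a key of bias at most $\epsilon$. On that event, at most $g-1$ answers have a product of biases above $\epsilon$. Indeed, $g$ such answers would form a set $T$ whose lock has no key of small bias. Hence

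$$\Delta\le\frac{g-1}{|J|^r}\,\mathbb E\max_{\mathbf j}\bar w_{\mathbf j}(Z)+(\nu+1)\epsilon.$$

By Lemma B.3,

$$\max_{\mathbf j}\bar w_{\mathbf j}(Z)=\prod_{t=1}^r\max_j\sum_x\pi_t(x)u(x,j).$$

Each factor is nonnegative and has conditional mean at most $v_{\mathcal C}$ given the past. Thus

$$\Delta\le p\,(g-1)(v_{\mathcal C}/v_{\mathcal Q})^r+(\nu+1)\epsilon.$$

**Repetition.** Concatenate $k=\lceil p^{-1}\ln(2/\gamma)\rceil$ independent rounds with the same $s$. The enhanced sensor fails with probability at most $\gamma/2+k(\nu+1)\epsilon$. By the hybrid bound, the conventional sensor has TV distance at most

$$\big(1+\ln(2/\gamma)\big)(g-1)(v_{\mathcal C}/v_{\mathcal Q})^r+k(\nu+1)\epsilon.$$

Choose $r$ so that the first term is at most $\gamma/2$. This fixes $k$ and $\nu$. Then choose $\epsilon$ so that $k(\nu+1)\epsilon\le\gamma/2$. ∎

### 4. Proof of Theorem 1(a)

We use asymptotically good codes [19]. There are constants $C\in\mathbb N$ and $\beta>0$ such that, for all large $q$, some code $\operatorname{Enc}:\mathbb F_2^q\to\mathbb F_2^{Cq}$ corrects a fraction $\beta$ of errors, with polynomial-time encoding and decoding.

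Fix $\gamma=\min\{\beta/2,\ (\ln2)/(2C)\}$, and call the signal of Lemma D.3 a *cell*. By applying that lemma with $\gamma/2$ and rounding, we may assume that the cell's probabilities are dyadic. Sampling and decoding one cell then take constant time.

Put $q=\lfloor m/(3Cm_0)\rfloor$. Under hypothesis $\theta\in\{0,1\}$, draw $w,a\in\mathbb F_2^q$ uniformly and set $e=\theta\oplus\langle a,w\rangle$. Emit the bits of

$$\operatorname{Enc}(w),\qquad\operatorname{Enc}(a),\qquad\operatorname{Enc}(e,0,\dots,0)$$

in independent cells, and pad with a fixed letter to length $m$.

**Upper bound.** Given the emitted bits, the enhanced sensor misreads cells independently, each with probability at most $\beta/2$. By Hoeffding's inequality, it decodes $w$, $a$ and $e$, and hence $\theta$, except with probability $3e^{-\beta^2Cq/2}$.

**Lower bound.** Fix a deterministic $\mathcal C$-protocol. Let $Z=(Z_1,\dots,Z_{Cq})$ be its transcript on the cells of the first codeword, and give it $(a,e)$ exactly. For every history, Lemma D.3 implies

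$$\sum_{z_t}\max_{s\in\{0,1\}}\Pr(z_t\mid s,z_{<t})\le1+\gamma.$$

Summing over the cells from last to first gives

$$\mathbb E\max_w\Pr(w|Z)=2^{-q}\sum_z\max_w\Pr(z|w)\le2^{-q}(1+\gamma)^{Cq}\le2^{-q/2}.$$

By Cauchy–Schwarz and Parseval's identity, the TV distance between the two laws of $(Z,a,e)$ is

$$\mathbb E_{Z,a}\Big|\sum_w\Pr(w|Z)(-1)^{\langle a,w\rangle}\Big|\le\Big(\mathbb E\sum_w\Pr(w|Z)^2\Big)^{1/2}\le2^{-q/4}.$$

For $N$ shots, the hybrid bound gives $N2^{-q/4}$. Since $q=\Theta(m)$, the theorem follows. ∎

## Appendix E: Applications to the sensing hierarchy

### 1. An advantage invisible to the single-window AFI

Suppose that in each bin the signal leaves a spin in one of the six Pauli eigenstates. A letter is a pair of bins, with product state $\rho_x$. Let $\mathcal C$ consist of all measurements on the first spin followed by an adaptively chosen measurement on the second. Let $K$ be the noisy Bell measurement with effects

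$$M_y=\tfrac25B_y+\tfrac35\cdot\tfrac I4,$$

where the $B_y$ are the Bell projectors.

**Proposition E.1.** Adding $K$ to $\mathcal C$ increases the AFI of no feature. Nevertheless, $\mathcal C\cup\{K\}$ has an exponential advantage over $\mathcal C$.

*Proof.* For centered $h$, put $\Delta=\sum_xP(x)h(x)\rho_x$ and $c_i=\operatorname{Tr}[\Delta\,\sigma_i\otimes\sigma_i]$. Every outcome of $K$ has probability at least $3/20$, and $\sum_y(\operatorname{Tr}B_y\Delta)^2=|c|^2/4$. Hence $\mathsf A_K(h;P)\le\frac4{15}|c|^2$. Measuring both spins along the same uniformly random Pauli axis already gives AFI at least $\frac13|c|^2$.

Each $M_y$ is entangled, since $2/5>1/3$, whereas all effects of $\mathcal C$ are separable. The states $\rho_x$ span the two-spin operators, so a kernel determines its effects. This proves (S).

For (F), fix the second spin. Take the two features given by the sign of the first spin, when it is uniform on $\pm z$ and on $\pm x$ respectively. A Pauli measurement attains AFI $1$ for either. A single POVM with effects $w_y(I+\mathbf n_y\cdot\boldsymbol\sigma)$ attains the sum $\sum_yw_y(n_{y,z}^2+n_{y,x}^2)\le1<2$. ∎

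### 2. The lossy sensor

In each bin, the probe mode $a$ evolves as

$$a_{\rm out}=\sqrt\eta\,a+\sqrt{1-\eta}\,b+\alpha,$$

where $b$ is a fresh thermal mode of occupation $\bar n$. We take $[\hat q,\hat p]=i$. Let $x=(x_q,x_p)$ be the quadrature mean of $b+\alpha/\sqrt{1-\eta}$. Let $\rho_x$ be the Gaussian state with mean $x$ and covariance $\sigma^2I$, where $\sigma^2=\bar n+\frac12$.

A *memoryless* sensor prepares any state of the probe and ancillas in each bin, measures arbitrarily, and keeps only classical data. The following reduction is standard [20].

**Lemma E.2.** (i) Every one-bin experiment has the form $\operatorname{Tr}[M_y\rho_x]$ for a POVM $\{M_y\}$.

(ii) For every $\varepsilon>0$, finite two-mode squeezing lets the sensor prepare the Gaussian state $\rho_x^\varepsilon$ with mean $x$ and covariance $(\sigma^2+\varepsilon)I$. As $\varepsilon\to0$, this tends to $\rho_x$ in trace norm, uniformly in $x$.

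*Proof.* (i) The bin is a fixed beam splitter whose second input is $\rho_x$. Everything else is independent of $x$.

(ii) Prepare $a$ and an idler $a_I$ in a two-mode squeezed vacuum with parameter $\zeta$. Then $a-a_I^\dagger=e^{-\zeta}(v_1-v_2^\dagger)$ for vacuum modes $v_1,v_2$. After the bin, a two-mode squeezer of gain $1/(1-\eta)$ outputs the mode

$$\frac{a_{\rm out}-\sqrt\eta\,a_I^\dagger}{\sqrt{1-\eta}}=b+\frac{\alpha}{\sqrt{1-\eta}}+\sqrt{\frac\eta{1-\eta}}\;e^{-\zeta}(v_1-v_2^\dagger).$$

Its state is $\rho_x^\varepsilon$ with $\varepsilon=\eta e^{-2\zeta}/(1-\eta)$. The trace distance to $\rho_x$ does not depend on $x$, and thermal states are continuous in their occupation. ∎

**Lemma E.3.** Finite real combinations of the states $\rho_x\otimes\rho_{x'}$ are trace-norm dense in the Hermitian trace-class operators on two modes.

*Proof.* Suppose a bounded Hermitian $M$ has zero expectation in all these states. Its coherent-state expectation is a bounded continuous function. If $\bar n=0$, that function vanishes. If $\bar n>0$, its convolution with a Gaussian vanishes, so it vanishes by Wiener's Tauberian theorem. Coherent-state expectations determine a bounded operator, so $M=0$. The Hahn–Banach theorem gives the claim. ∎

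**Lemma E.4 (Rounding).** Suppose all kernels of two architectures on $\mathbb R^2$ share a modulus of continuity in TV distance. If (1) holds for Gaussian laws $P_i$ and functions $h_i\in L^2(P_i)$, then (F) holds.

*Proof.* For every $K$, the quantity $\sqrt{\mathsf A_K(h;P)}$ is $1$-Lipschitz in $h\in L^2(P)$. We may therefore take $h$ continuous with $|h|\le M$. Round $X$ to a finitely valued $X'$. The error $e_K$ changes by at most

$$4M\,\mathbb E|h(X)-h(X')|+4M^2\,\mathbb E\,\mathrm{TV}\big(K(\cdot|X),K(\cdot|X')\big).$$

As the rounding becomes finer and wider, this tends to zero uniformly in $K$, and $\operatorname{Var}h(X')\to\operatorname{Var}h(X)$. The strict inequality (1) survives. ∎

The hypothesis holds for all POVMs on $\rho_x$ or $\rho_x^\varepsilon$, and for all binnings of a sample from $\mathcal N(x,\sigma^2I)$.

### 3. Proof of Theorem 2

An entanglement-breaking channel is a measurement followed by a state preparation [21]. A memoryless sensor can reproduce it, so in that case there is no advantage.

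Suppose now that $\Lambda$ is not entanglement breaking. A letter is a pair of bins $(x,x')$, and $\mathcal C$ consists of all memoryless two-bin experiments. By Lemma E.2(i), their effects are sums of products of positive operators, acting on $\rho_x\otimes\rho_{x'}$.

**Simulation gap.** Let $\Phi$ be the channel from a mode to a qubit that preserves the span of $|0\rangle,|1\rangle$ and sends higher levels to $|0\rangle$. The first experiment of $\mathcal Q$ stores $\Phi(\rho_x^\varepsilon)$ in the memory. In the second bin, it tests the stored qubit and $\Phi(\rho_{x'}^\varepsilon)$ for the Bell state $\phi^+$. The accepting effect is

$$M=(\Phi^\dagger\Lambda^\dagger\otimes\Phi^\dagger)(\phi^+).$$

Its compression to the two lowest levels of each mode is $(\Lambda^\dagger\otimes\mathrm{id})(\phi^+)$. Up to a swap and a full transpose, this is the Choi state of $\Lambda$, which is entangled [21]. Hence there is a Hermitian $W$ supported on those levels with

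$$\operatorname{Tr}WM=1,\qquad\operatorname{Tr}W(E\otimes E')\le0\quad\text{for all }E,E'\ge0.$$

By Lemma E.3, some finite sum $\sum c(x,x')\,\rho_x\otimes\rho_{x'}$ lies within $1/4$ of $W$ in trace norm. Consider the functional

$$\sum c(x,x')\Pr(\text{accept}\mid x,x').$$

It is at most $1/4$ for every randomized, postprocessed experiment of $\mathcal C$. For our experiment, it exceeds $1/2$ once $\varepsilon$ is small enough. This proves (S).

**Feature gap.** The other two experiments of $\mathcal Q$ are binned homodyne measurements of $\hat q$ and $\hat p$ on $\rho_x^\varepsilon$. Set $x'=0$, draw $x$ from $P=\mathcal N(0,\sigma^2I)$, and take $h_1=x_q$ and $h_2=x_p$. As $\varepsilon\to0$ and the binning is refined, each homodyne AFI tends to $\sigma^2/2$.

With $x'=0$, an experiment of $\mathcal C$ is a POVM on $\rho_x$. We bound it by the argument behind joint-measurement uncertainty relations [22]. Let $f_1,f_2$ be the optimal estimates of $x_q,x_p$. A Naimark dilation represents them by commuting bounded Hermitian operators $F_1,F_2$. Let $\psi$ purify $\bar\rho=\int\rho_x\,dP$, with the Naimark ancilla included, and put $\xi_1=\hat q\psi/2$ and $\xi_2=\hat p\psi/2$.

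Comparing Wigner functions gives $\int x_q\rho_x\,dP=(\hat q\bar\rho+\bar\rho\hat q)/4$, and likewise for $x_p$. Since $\|\xi_i\|^2=\sigma^2/2$, it follows that

$$\mathbb E(f_i-h_i)^2=\frac{\sigma^2}2+d_i^2,\qquad d_i=\|F_i\psi-\xi_i\|.$$

Now $\operatorname{Im}\langle\xi_1,\xi_2\rangle=1/8$, while $\operatorname{Im}\langle F_1\psi,F_2\psi\rangle=0$. Therefore

$$\frac18\le\frac\sigma{\sqrt2}(d_1+d_2)+d_1d_2.$$

This forces $d_1^2+d_2^2\ge c_\sigma$ for a constant $c_\sigma>0$ independent of the POVM. The two AFIs thus sum to at most $\sigma^2-c_\sigma$. So (1) holds for small $\varepsilon$ and fine binning, and Lemma E.4 gives (F). Theorem 1(a) completes the proof. ∎

### 4. Proof of Theorem 3

Let $\omega\sim\mathcal N(x,\sigma^2I)$ be a sample from the Wigner function of $\rho_x$. Gaussian states have nonnegative Wigner functions, Gaussian unitaries move phase-space points, and homodyne detection reads a coordinate [23]. The transcript of any adaptive Gaussian protocol, including one with Gaussian memory, is therefore a random function of one such sample per bin.

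It suffices to take $\mathcal C$ to be the finite binnings of $\omega$. Let $\mathcal Q$ contain the single experiment $K$ that measures the parity of $\rho_x^\varepsilon$ with visibility $\lambda$. The mean parity is $\pi$ times the Wigner function at the origin. The outcome $Y=\pm1$ thus satisfies

$$\mathbb E[Y|x]=\lambda\,\mathbb E[G(\omega)|x],\qquad G(\omega)=\frac1{2\varepsilon}e^{-|\omega|^2/2\varepsilon}.$$

Draw $x$ from $P=\mathcal N(0,\sigma^2I)$, and write $Th(\omega)=\mathbb E[h(x)|\omega]$. Then

$$\sup_{L\in\mathcal C}\mathsf A_L(h;P)\le\operatorname{Var}Th,\qquad\mathsf A_K(h;P)\ge\operatorname{Cov}(h,Y)^2=\lambda^2\operatorname{Cov}(Th,G)^2.$$

As $\varepsilon\to0$, the mean of $G$ stays bounded while its second moment grows as $1/\varepsilon$. Fix $\varepsilon>0$ with $\lambda^2\operatorname{Var}G>1$.

Given $\omega$, the letter equals $\omega/2$ plus independent Gaussian noise. So $T$ acts triangularly on polynomials, with nonzero diagonal, and maps onto them. Polynomials are dense in Gaussian $L^2$, so we can choose a polynomial $h$ with $Th$ arbitrarily close to $G$. For such an $h$,

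$$\lambda^2\operatorname{Cov}(Th,G)^2>\operatorname{Var}Th.$$

Lemma E.4 gives (F) with $g=1$. This also implies (S), because the AFI is continuous and convex in the kernel and does not increase under postprocessing. Theorem 1(a) applies. ∎

This application needs only the wiretap case $g=1$ of Theorem 1.

### 5. Proof of Theorem 4

A letter is a displacement $\alpha\in\mathbb R^2$ that is the same in every layer, as in the depth model of Ref. [1]. A depth-$d$ echo circuit starts from a pure qubit state and applies $d$ layers. Each layer rotates the Bloch vector about a chosen axis through the angle $\beta_j\cdot\alpha$, for any $\beta_j\in\mathbb R^2$. Fixed rotations between layers are free, and the circuit ends with a projective measurement $Y=\pm1$. These circuits close each conditional displacement before opening the next, so they form a subclass of the circuits in Ref. [1].

**Feature gap.** Let $P$ be uniform on $\{0,\pi\}^2$, and take $h_i=\cos\alpha_i$ for $i=1,2$. One layer attains AFI $1$ for either feature. For a nonconstant binary outcome, standardized as $\widetilde Y$, the AFI is $\langle h_i,\mathbb E[\widetilde Y|\alpha]\rangle_P^2$. The $h_i$ are orthonormal, so these two values sum to at most $1$ by Bessel's inequality. This proves (F).

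**Simulation gap.** The response $f(\alpha)=\mathbb E[Y|\alpha]$ of a depth-$d$ circuit is a trigonometric polynomial with at most $3^d$ terms. Let $\|f\|_W$ be the sum of the moduli of its coefficients. Let $w_d\le3^d$ be the supremum of this norm at depth $d$. We claim that $w_{d+1}>w_d$.

Write the final Bloch vector as $(f,V)$, with $V$ its complex transverse part, so that $f^2+|V|^2=1$. Append a layer about the measurement axis and tilt the measurement by $\varphi$. The new response is

$$f'=f\cos\varphi+\operatorname{Re}(e^{i\beta\cdot\alpha}V)\sin\varphi.$$

For large $\beta$ the three groups of frequencies are disjoint, and the best $\varphi$ gives

$$\|f'\|_W^2=\|f\|_W^2+\|V\|_W^2.\tag{5}$$

At depth one, $f=\cos a\cos b+\sin a\sin b\cos(\beta\cdot\alpha+\chi)$ for some angles $a,b,\chi$, so $w_1=1$. Taking $f=\cos(\beta\cdot\alpha)$ and $V=\sin(\beta\cdot\alpha)$ in (5) gives $w_2\ge\sqrt2$.

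Now let $d\ge2$. If $\|V\|_W\le1/2$, continuity gives $f=\pm\sqrt{1-|V|^2}$ with a fixed sign. The binomial series then gives $\|f\|_W\le2-\sqrt3/2<\sqrt2$. Every nearly optimal circuit therefore has $\|V\|_W>1/2$, and (5) yields $w_{d+1}^2\ge w_d^2+1/4$. This proves the claim.

Finally, the Bochner–Eberlein criterion [24], applied to $\mathbb R^2$ as a discrete group, states that

$$\|f\|_W=\sup\Big\{\Big|\sum_\alpha c_\alpha f(\alpha)\Big|:\ \sup_{\beta}\Big|\sum_\alpha c_\alpha e^{i\beta\cdot\alpha}\Big|\le1\Big\},$$

where $c$ ranges over finitely supported coefficients. Some depth-$(d+1)$ response and some such $c$ thus have $|\sum_\alpha c_\alpha f'(\alpha)|>w_d$. Any simulation at depth $d$ has a response that is a convex combination of $\pm1$ and signed depth-$d$ responses, so it gives at most $w_d$. This proves (S), and Theorem 1(a) applies. ∎

## Appendix F: Open directions

> **Open Problem (Persistent quantum memory).** Is there a single-window criterion when the conventional sensor also carries quantum memory between windows?

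Such a sensor need not have product posteriors. With enough memory, it can store the locks until the announcement arrives.

> **Open Problem (Natural signals and large exponents).** Which pairs of architectures remain exponentially separated on physically motivated signals, and what is the best exponent for a given pair?

Our cells have constant length, but the constant is large. A more economical lock would be a first step toward an experiment.
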